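\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[left=3.25cm,right=3.25cm,top=2cm,bottom=2cm,includeheadfoot]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tol}{\stackrel{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks[1]

\begin{document}

\title{An exact threshold for the unbiasedness of Fisher's test at the usual levels, with consequences for binary time series}
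\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher's $g$ test rejects if the largest of $q\ge2$ periodogram ordinates exceeds $k_\al$ times their sum. For Gaussian white noise and any level $\al\le0.1$ we prove that it is unbiased against all signals made up of at most $s$ Fourier frequencies if and only if $s\le1/k_\al$. The same holds at any other level once $q$ is large. At these levels we deduce how far the results of Schmidtke and Vetter extend, who apply the test to independent binary data folded to a fixed length $d\ge5$. Let $r$ be the period and suppose that $b=\gcd(r,d)\ge3$. Their test is asymptotically unbiased against all local alternatives if and only if $b\le2\lfloor1/k_\al\rfloor+2$, a bound which grows like $d/\log d$. Beyond it, the power tends to zero for an explicit fixed alternative. This happens already for $r=12$, $d=60$ and $\al=0.05$. For $b=2$ the limiting power lies below the level whenever the two variances of the folded series are distinct and their ratio is sufficiently close to one.
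\end{abstract}

\section{Introduction}

The standard tool for finding a periodicity of unknown frequency is the test of \cite{fisher1929}. For $x\in\R^d$ with $d\ge5$ let $q=\lfloor(d-1)/2\rfloor$, $\om_j=2\pi j/d$ and
\[
I_x(\om_j)=\frac1d\left|\sum_{\ell=1}^dx_\ell\exp(-i\ell\om_j)\right|^2,\qquad
g(x)=\frac{\max_{1\le j\le q}I_x(\om_j)}{\sum_{j=1}^qI_x(\om_j)}.
\]
We put $g=0$ on the subspace $A$ where the denominator vanishes. If $X$ is Gaussian white noise, then
\begin{align}\label{fisher}
\P(g(X)>u)=\sum_{j=1}^q(-1)^{j+1}\binom qj(1-ju)_+^{q-1}.
\end{align}
The test of level $\al$ rejects if $g(X)>k_\al$, where $k_\al\in(1/q,1)$ is the point at which \eqref{fisher} equals $\al$.

Against a single sinusoid at a Fourier frequency the test has optimality properties, see Section 4.3 of \cite{anderson1971}. A periodic signal of arbitrary shape, however, has several harmonics, and all of them enter the denominator of $g$. The resulting loss of power is well known and has motivated the modified tests of \cite{siegel1980}, \cite{bolviken1983} and \cite{chiu1989}. It is a form of the masking effect which \cite{pearson1936} described for outlier tests. In a related vein, \cite{cohmar1989} show that the consistency of a test for equal variances can depend on its level. We are not aware of a result which says for how many frequencies Fisher's test remains \emph{unbiased}, i.e.\ has power at least $\al$ whatever the amplitudes are.

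This question is central to a recent proposal of \cite{schvet2024}. They observe independent $Y_1,\ldots,Y_n\in\{0,1\}$ whose success probabilities have an unknown period $r$, fold the data into
\begin{align}\label{fold}
Z_\ell^n=\frac1{\lfloor n/d\rfloor}\sum_{m=0}^{\lfloor n/d\rfloor-1}Y_{\ell+md},\qquad \ell=1,\ldots,d,
\end{align}
and reject the hypothesis of a constant success probability if $g(Z^n)>k_\al$. They prove that the asymptotic level is $\al$, derive the limit of the statistic under alternatives, and conclude that the test typically has power if $r\ge3$ and $r$ has a common divisor with $d$. Two features set their problem apart. The length $d$ stays fixed, so that $k_\al$ does not shrink as $n$ grows. And the signal can occupy a substantial share of the $q$ frequencies, namely $\lfloor(b-1)/2\rfloor$ of them, where $b=\gcd(r,d)$.

We determine exactly when ``typically'' can be replaced by a guarantee. Our main result states that, for $\al\le0.1$ and every $q\ge2$, Fisher's test in Gaussian noise is unbiased against all signals with at most $s$ Fourier frequencies if and only if $sk_\al\le1$. Necessity is just masking: $s$ strong harmonics of equal size drive $g$ to $1/s$. The new part is the lower bound on the power, which shows that masking at infinite amplitude is the \emph{only} source of bias. For the binary test at these levels and $b\ge3$, it follows that local asymptotic unbiasedness holds precisely if $b\le2\lfloor1/k_\al\rfloor+2$. We also treat $b=2$, where \cite{schvet2024} leave open how the limit law compares with Fisher's.

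A familiar way to prove unbiasedness is to show that the power decreases when the parameters are made more equal, see e.g.\ \cite{cohsac1987}. This is our first step as well, and it is an instance of the preservation of Schur-convexity in the spirit of \cite{proset1977}. It does not finish the proof, since equal amplitudes are not the null hypothesis. Nor does convexity help, as the acceptance region is not convex in the observations. Instead, we write the derivative of the power as an integral over a slice of a cube and compare signal and noise coordinates there.

Section \ref{sec:main} contains the results. Section \ref{sec:fin} spells them out for concrete parameters, and the proofs are given in Section \ref{sec:proof}.

\section{Main results}\label{sec:main}

Throughout we assume $d\ge5$, so that $q\ge2$. Our lower bound needs the condition
\begin{align}\label{cond}
k_\al\ge\frac{11}{2q+9},
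\end{align}
which holds at all customary levels.

\begin{lemma}\label{lemk}
Condition \eqref{cond} holds for all $q\ge2$ if $\al\le0.1$. For any fixed $\al\in(0,1)$ we have $k_\al\sim(\log q)/q$ as $q\to\infty$, so that \eqref{cond} holds for all large $q$.
\end{lemma}

We begin with the Gaussian model
\[
X_\ell=a_0+\sum_{j=1}^qa_j\cos(\om_j\ell+\phi_j)+\tau N_\ell,\qquad\ell=1,\ldots,d,
\]
where $\tau>0$ and the $N_\ell$ are i.i.d.\ standard normal. The ordinates $I_X(\om_j)/\tau^2$ are jointly distributed as
\[
U_j=\big|\sqrt{\de_j}+\zeta_j\big|^2,\qquad \de_j=\frac{da_j^2}{4\tau^2},\qquad j=1,\ldots,q,
\]
with independent standard complex normal $\zeta_j$, $\E|\zeta_j|^2=1$. The power of Fisher's test is therefore
\[
\be(\de)=\P\Big(\max_{1\le j\le q}U_j>k_\al\sum_{j=1}^qU_j\Big),\qquad\de\in[0,\infty)^q.
\]
We write $\be_s(\la)=\be(\la,\ldots,\la,0,\ldots,0)$, where $\la$ is repeated $s$ times.

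\begin{theorem}\label{thmmain}
Assume \eqref{cond} and let $1\le s\le q$.
\begin{itemize}
\item[(a)] If $sk_\al\le1$, then $\be_s$ increases strictly from $\al$ to $1$ on $[0,\infty)$. Every $\de\ne0$ with at most $s$ non-zero entries satisfies
\begin{align}\label{lower}
\be(\de)\ge\be_s\Big(\frac{\de_1+\ldots+\de_q}s\Big)>\al.
\end{align}
\item[(b)] If $sk_\al>1$, then $\be_s(\la)\to0$ as $\la\to\infty$.
\end{itemize}
In particular, Fisher's test is unbiased against all signals with at most $s$ Fourier frequencies if and only if $s\le1/k_\al$.
\end{theorem}

No asymptotics in $d$ are involved here. The first inequality in \eqref{lower} is an equality for $s$ equal amplitudes, so it gives the smallest possible power for a prescribed energy of the signal.

We now turn to independent binary observations with $p_\ell=\P(Y_\ell=1)\in(0,1)$, and to the test $\one\{g(Z^n)>k_\al\}$ based on \eqref{fold}. Both $d$ and $r$ are fixed while $n\to\infty$. If $p_{\ell+r}=p_\ell$ for all $\ell$, then $Z^n$ converges in probability to $e=(e_1,\ldots,e_d)$ and $\lfloor n/d\rfloor$ times the variance of $Z^n_\ell$ converges to $v_\ell$, where
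\[
e_\ell=\frac1r\sum_{m=0}^{r-1}p_{\ell+md},\qquad v_\ell=\frac1r\sum_{m=0}^{r-1}p_{\ell+md}(1-p_{\ell+md}).
\]
The condition $e\notin A$ says that the signal is still present in the periodogram after folding. In this case Theorem 2.7 of \cite{schvet2024} shows that $g(Z^n)$ tends to $g(e)$. The following result says exactly when this can be strengthened to consistency and to local unbiasedness.

\begin{theorem}\label{thmbin}
Assume \eqref{cond} and let $b=\gcd(r,d)\ge3$. Then the following statements are equivalent.
\begin{itemize}
\item[(i)] $b\le2\lfloor1/k_\al\rfloor+2$.
\item[(ii)] For every $r$-periodic sequence $(p_\ell)$ with $e\notin A$, the rejection probability tends to one.
\item[(iii)] For every $p\in(0,1)$ and every real $r$-periodic sequence $(\theta_\ell)$, the rejection probability under $p_\ell=p+\theta_\ell/\sqrt n$ tends to a limit which is at least $\al$.
\end{itemize}
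If (i) fails, then the rejection probability tends to zero under each alternative
\begin{align}\label{spike}
p_\ell=p+c\,\one\{r\text{ divides }\ell\},\qquad 0<p<p+c<1.
\end{align}
\end{theorem}

By Lemma \ref{lemk}, the bound in (i) is $(1+o(1))\,d/\log d$ for fixed $\al$. So it is not enough that $d$ has many divisors. If $d$ is to be a multiple of a long period $r$, then (ii) and (iii) each require $d\ge(1+o(1))\,r\log r$.

For $b=1$ the rejection probability tends to $\al$, see Theorem 2.8 of \cite{schvet2024}. This leaves $b=2$. Here $e\in A$ holds for every such $r$, not only for $r=2$, and only the alternating variances $v_1,v_2$ distinguish the limit from the one under the null hypothesis. After their Theorem 2.9, \cite{schvet2024} suspect that the critical values of this limit differ from Fisher's. We confirm this for distinct variances with a ratio close to one, and the difference works against the test.

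\begin{theorem}\label{thmtwo}
Let $(p_\ell)$ be $r$-periodic with $\gcd(r,d)=2$, and set $\rho=(v_2-v_1)/(v_1+v_2)$. For each $u\in(1/q,1)$ the probability $\P(g(Z^n)>u)$ converges to a limit $\gamma(\rho,u)$ which depends only on $\rho$, $u$ and $d$.
\begin{itemize}
\item[(a)] For every $\al\in(0,1)$ there is a constant $C=C(\al,d)>0$ such that
\[
\gamma(\rho,k_\al)=\al-C\rho^2+O(\rho^4)\qquad\text{as }\rho\to0.
\]
\item[(b)] Suppose that $d$ is not divisible by $4$ and that $\al\le0.1$. Let $\tilde k_\al$ be Fisher's approximate critical value, given by $q(1-\tilde k_\al)^{q-1}=\al$ and used in the numerical work of \cite{schvet2024}. Then $\gamma(\rho,\tilde k_\al)<\al$ for all $0<|\rho|<1$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem}
\mbox{}
\begin{itemize}
\item[(a)] Some restriction on the level is needed in Theorem \ref{thmmain}(a). We show in Section \ref{sec:exp} that for every $\al\in(0,1)$ there is an $a=a(\al,q)>0$ with
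\begin{align}\label{expansion}
\be_s(\la)=\al+a\,\frac{s(q+1-2s)}{4(q-1)}\,\la^2+O(\la^3)\qquad\text{as }\la\to0.
\end{align}
If $(q+1)/2<s<q$ and $\al$ is so close to one that $k_\al\le1/s$, the test is thus biased although $sk_\al\le1$. We do not know whether $s\le\min\{1/k_\al,(q+1)/2\}$ is sufficient at every level.
\item[(b)] The threshold in Theorem \ref{thmbin} is caused by Fisher's denominator, not by the folding. For binary data one may instead reject if
\[
n\max_{1\le j\le q}I_{Z^n}(\om_j)>z\,d\,\overline Y_n(1-\overline Y_n),\qquad(1-\exp(-z))^q=1-\al,
\]
where $\overline Y_n$ is the sample mean. This test is consistent whenever $e\notin A$. By \eqref{cltloc} below, its local limiting power is $1-\prod_j\P(U_j\le z)$. This is at least $\al$ because $U_j$ is stochastically increasing in $\de_j$.
\end{itemize}
\end{remark}

\section{Finite sample properties}\label{sec:fin}

\subsection{Values of the threshold}

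The threshold can be computed without simulation. By \eqref{fisher}, $sk_\al\le1$ is equivalent to
\[
\sum_{j=1}^{s-1}(-1)^{j+1}\binom qj\Big(1-\frac js\Big)^{q-1}\le\al.
\]
The left side is the probability that the largest of $q$ uniform spacings exceeds $1/s$, so it is non-increasing in $q$. Table \ref{tab} lists the resulting minimal values of $q$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$s$&2&3&4&5&6\\\hline
$q$&9&16&23&30&38\\\hline
\end{tabular}
\caption{The smallest $q$ for which Fisher's test of level $0.05$ is unbiased against all signals with at most $s$ Fourier frequencies.}
\label{tab}
\end{table}

\subsection{Monthly data}

\cite{schvet2024} analyse monthly flood records with $d=60$ and $\al=0.05$. Here $q=29$. Since $29\cdot0.75^{28}<0.01$ and $29\cdot0.8^{28}>0.056>0.05/0.95$, the bounds \eqref{kbounds} below give $1/5<k_\al<1/4$. Hence statements (ii) and (iii) of Theorem \ref{thmbin} hold for $b\in\{3,4,5,6,10\}$ and fail for $b\in\{12,15,20,30,60\}$. In particular, if a single calendar month has a higher flood probability than the other eleven, which share a common one, then the power tends to zero. As $k_\al$ is only slightly above $1/5$, this convergence may be slow.

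In the extreme case no limit is needed. Suppose that all successes fall into the same calendar month. Then $Z^n$ is non-negative and supported on one residue class modulo $12$. By the triangle inequality,
\[
I_{Z^n}(\om_j)\le\frac1{60}\Big(\sum_{\ell=1}^{60}Z_\ell^n\Big)^2,
\]
with equality for $j=5,10,15,20,25$. Thus $g(Z^n)\le1/5<k_\al$. A record in which every flood occurs in March is therefore never declared periodic, however long it is. The first multiple of $12$ for which Theorem \ref{thmbin}(i) holds with $r=12$ is $d=72$.

The sawtooth alternatives simulated by \cite{schvet2024} do not show this effect. If $r\ge3$ divides $d$, their non-zero ordinates are proportional to $\sin^{-2}(\pi m/r)$, $1\le m<r/2$. These numbers sum to at most $r^2/6$, so that $g(e)\ge6/\pi^2$.

\section{Proofs}\label{sec:proof}

We abbreviate $k=k_\al$, $T=1/k\in(1,q)$ and $S(x)=x_1+\ldots+x_q$.

\subsection{Two auxiliary lemmas}

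Let
\[
L(y)=\sum_{m=0}^\infty\frac{y^m}{(m!)^2}=\frac1\pi\int_0^\pi\exp(2\sqrt y\cos\phi)\,d\phi,\qquad h(y)=\frac{yL'(y)}{L(y)},\qquad y\ge0.
\]
The vector $U$ has the density
\[
f_\de(x)=\exp(-S(\de)-S(x))\prod_{j=1}^qL(\de_jx_j),\qquad x\in[0,\infty)^q.
\]
The derivatives of $L$ are $L^{(\nu)}(y)=\sum_my^m/(m!(m+\nu)!)$. They are all bounded by $\exp(2\sqrt y)$, which justifies the differentiations under the integral sign below. Comparing coefficients gives $yL''+L'=L$, and hence
\begin{align}\label{ode}
\frac{\partial}{\partial x}\big(xL'(\la x)\big)=L(\la x).
\end{align}

\begin{lemma}\label{lemL}
\mbox{}
\begin{itemize}
\item[(a)] $L$ is log-concave on $[0,\infty)$.
\item[(b)] $L'/(9/2+L)$ is strictly increasing on $[0,4]$.
\item[(c)] $h(yt)/h(y)-t\le(1-t)/2$ for $y>0$ and $0\le t\le1$.
\item[(d)] $1-L'(yt)/L'(y)\ge\frac{34}{43}(1-t)$ for $y\ge4$ and $0\le t\le1$.
\end{itemize}
\end{lemma}

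\begin{proof}
Vandermonde's identity gives
\[
L'(y)^2-L(y)L''(y)=\sum_{m=0}^\infty\frac{c_my^m}{m!(m+2)!},\qquad c_m=\binom{2m+2}{m+1}-\binom{2m+2}m.
\]
Here $(c_m)=(1,2,5,14,\ldots)$ is the increasing sequence of Catalan numbers, which proves (a).

The derivative of the function in (b) has the sign of
\[
H(y)=\big(9/2+L(y)\big)L''(y)-L'(y)^2=\sum_{m=0}^\infty\frac{(9/2-c_m)y^m}{m!(m+2)!}.
\]
The coefficients are positive for $m\le1$ and negative for $m\ge2$. So $H(y)/y$ is decreasing, and it suffices to check $H(4)>0$. The first terms of the series give
\[
L(4)>1+4+4+\tfrac{16}9+\tfrac49>11,\qquad L''(4)>\tfrac12+\tfrac23+\tfrac13+\tfrac4{45}>1.58.
\]
Moreover $L'(4)=1+2+\frac43+\frac49+\frac4{45}+\ldots$, where each further term is at most $2/15$ times its predecessor. Hence $43/9<L'(4)<4.9$, and $H(4)>15.5\cdot1.58-4.9^2>0$.

For (c), note that $z\mapsto L(z^2/4)$ is a moment generating function. Its logarithmic derivative is therefore increasing, and it equals $h(y)/\sqrt y$ at $z=2\sqrt y$. Thus $h(yt)/h(y)\le\sqrt t\le(1+t)/2$.

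Finally, $L'$ is convex with $L'(0)=1$, so $L'(yt)\le1-t+tL'(y)$. The left side in (d) is hence at least $(1-t)(1-1/L'(y))$, and $L'(y)>43/9$ for $y\ge4$.
\end{proof}

In terms of the ordinates, the acceptance region is the polyhedral cone
\[
K=\{x\in[0,\infty)^q:x_j\le kS(x)\text{ for all }j\}.
\]
Let $F_j=\{x\in K:x_j=kS(x)\}$, and let $\sigma$ be surface measure divided by the Euclidean length of $(1-k,-k,\ldots,-k)$.

\begin{lemma}\label{lemflux}
Let $V$ be a $C^1$ vector field on $[0,\infty)^q$ with $V_j=0$ on $\{x_j=0\}$ for each $j$. Suppose that $V$ and its first derivatives are $O(\exp(-S(x)/2))$. Then
\[
\int_K\dv V\,dx=\sum_{j=1}^q\int_{F_j}\Big(V_j-k\sum_{m=1}^qV_m\Big)d\sigma.
\]
\end{lemma}

\begin{proof}
Apply the divergence theorem to $K\cap\{S\le R\}$ and let $R\to\infty$. There is no flux through the coordinate hyperplanes. Since $k>1/q$, the faces $F_j$ lie in distinct hyperplanes, and the gradient of $x_j-kS(x)$ is an outer normal on $F_j$.
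\end{proof}

\subsection{Proof of Lemma \ref{lemk}}

Let $\de=0$, so that $U/S(U)$ is uniform on the simplex. Let $J$ be the number of indices with $U_j>kS(U)$. Then $\E J=q(1-k)^{q-1}$ and
\[
\E[J(J-1)]=q(q-1)(1-2k)_+^{q-1}\le(\E J)^2.
\]
From $(\E J)^2/\E J^2\le\P(J\ge1)=\al\le\E J$ we obtain
\begin{align}\label{kbounds}
\al\le q(1-k)^{q-1}\le\frac\al{1-\al}.
\end{align}
This gives $k\sim(\log q)/q$.

If $\al\le0.1$, the upper bound is at most $1/9$. Put $m=q-1$ and $w(m)=(1+5.5/m)^m$. At $u=11/(2q+9)$ we have $q(1-u)^{q-1}=(m+1)/w(m)$, so \eqref{cond} follows once we show $w(m)\le9(m+1)$. The function $w$ is increasing and bounded by $\exp(5.5)<245$, which settles $m\ge27$. The remaining cases are covered by
\[
\begin{array}{c|ccccccc}
m&1,2&3,4&5,6&7,8&9\text{--}11&12\text{--}15&16\text{--}26\\\hline
w(m)\le&15&32&50&66&87&109&147\\
9(m+1)\ge&18&36&54&72&90&117&153
\end{array}
\]
and the proof is complete. \qed

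\subsection{Proof of Theorem \ref{thmmain}}

\emph{Step 1: Strong signals.} For $s$ equal parameters $\la\to\infty$ we have
\[
\max_jU_j-kS(U)=(1-sk)\la+2\sqrt\la\Big(\max_{j\le s}\operatorname{Re}\zeta_j-k\sum_{j\le s}\operatorname{Re}\zeta_j\Big)+O_\P(1).
\]
So $\be_s(\la)$ tends to $0$ if $sk>1$, which is (b), and to $1$ if $sk<1$. If $sk=1$, then $s\ge2$ and the bracket is almost surely positive, so the limit is again $1$.

\medskip\noindent
\emph{Step 2: Equal amplitudes are least favourable.} Put
\[
M(x)=\exp(-S(\de)-S(x))\,x_1L'(\de_1x_1)\,x_2L'(\de_2x_2)\prod_{j\ge3}L(\de_jx_j).
\]
By \eqref{ode}, $(\partial_{\de_1}-\partial_{\de_2})f_\de=-(\partial_{x_1}-\partial_{x_2})M$. Since $\be(\de)=1-\int_Kf_\de\,dx$, Lemma \ref{lemflux} with $V=(M,-M,0,\ldots,0)$ yields
\[
(\partial_{\de_1}-\partial_{\de_2})\be(\de)=\int_{F_1}M\,d\sigma-\int_{F_2}M\,d\sigma.
\]
We interchange $x_1$ and $x_2$ in the second integral. The resulting integrand on $F_1$ is an almost everywhere positive multiple of
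\begin{align*}
&L'(\de_1x_1)L'(\de_2x_2)-L'(\de_1x_2)L'(\de_2x_1)\\
&\qquad=\sum_{0\le l<m}\frac{(\de_1^m\de_2^l-\de_1^l\de_2^m)(x_1^mx_2^l-x_1^lx_2^m)}{l!(l+1)!\,m!(m+1)!}.
\end{align*}
As $x_1>x_2$ almost everywhere on $F_1$, it follows that $(\partial_{\de_1}-\partial_{\de_2})\be>0$ whenever $\de_1>\de_2$.

Now minimise the symmetric function $\be$ over the compact set of all $\de$ with a given sum and with support in a given set of $s$ indices. At a minimum no two of these $s$ entries can differ. This proves the first inequality in \eqref{lower}.

Since $\be_s(0)=\al$, it remains to show that $\be_s'(\la)>0$ for $\la>0$ and $s\le T$. Note that $s<q$ in this case.

\medskip\noindent
\emph{Step 3: A formula for the derivative.} Define $V_j=0$ for $j>s$ and
\[
V_j(x)=\exp(-s\la-S(x))\,x_jL'(\la x_j)\prod_{m\le s,\,m\ne j}L(\la x_m)\qquad\text{for }j\le s.
\]
By \eqref{ode}, the derivative of $f_{(\la,\ldots,\la,0,\ldots,0)}$ with respect to $\la$ is $-\dv V$. Lemma \ref{lemflux} and symmetry give
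\begin{align}\label{deriv}
\be_s'(\la)=sk\left((T-1)\int_{F_1}V_1\,d\sigma-(s-1)\int_{F_1}V_2\,d\sigma-(q-s)\int_{F_q}V_1\,d\sigma\right).
\end{align}
We interchange $x_1$ and $x_q$ in the last integral, so that all three extend over $F_1$. The non-zero points of $F_1$ are $x=x_1(1,t_2,\ldots,t_q)$, where $x_1>0$ and $t$ lies in the slice
\[
Q=\{(t_2,\ldots,t_q)\in[0,1]^{q-1}:t_2+\ldots+t_q=T-1\}.
\]
In these coordinates $d\sigma$ is a constant multiple of $x_1^{q-2}\,dx_1\,dt$, where $dt$ is the uniform distribution on $Q$. With $y=\la x_1$, the combined integrand inside the parentheses in \eqref{deriv} is
\begin{align*}
&\exp(-s\la-Tx_1)\,x_1L'(y)\prod_{j=2}^sL(yt_j)\\
&\qquad\times\left(T-1-(s-1)\frac{h(yt_2)}{h(y)}-(q-s)\frac{t_qL'(yt_q)}{L'(y)}\right).
\end{align*}
Let $\E_y$ denote expectation under the probability measure on $Q$ whose density is proportional to $\prod_{j=2}^sL(yt_j)$. We think of $t_2,\ldots,t_s$ as signal coordinates and of $t_{s+1},\ldots,t_q$ as noise coordinates. Both groups are exchangeable, so
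\begin{align}\label{balance}
T-1=(s-1)\E_y[t_2]+(q-s)\E_y[t_q].
\end{align}
Integrating over $t$ first, we find that $\be_s'(\la)$ is the integral over $x_1>0$ of $D(\la x_1)$ times a positive weight, where
\begin{align}\label{D}
D(y)=(q-s)\,\E_y\left[t_q\Big(1-\frac{L'(yt_q)}{L'(y)}\Big)\right]-(s-1)\,\E_y\left[\frac{h(yt_2)}{h(y)}-t_2\right].
\end{align}

We claim that $D(y)>0$ for all $y>0$. Since $0<T-1<q-1$, all $t_j$ lie in $(0,1)$ almost surely, and the claim is clear for $s=1$. Let $s\ge2$ from now on. Condition \eqref{cond} and $s\le T$ say that
\begin{align}\label{ratio}
s-1\le T-1\le\tfrac2{11}(q-1),\qquad\text{and hence}\qquad q-s\ge\tfrac92(s-1).
\end{align}

\medskip\noindent
\emph{Step 4: The case $0<y\le4$.} Here we use that there are many more noise coordinates than signal coordinates. The measure $dt$ is invariant under interchanging $t_2$ and $t_q$, and $L\ge1$. Every bounded measurable $G\ge0$ therefore satisfies
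\[
\E_y[G(t_q)]=\E_y\left[G(t_2)\frac{L(yt_q)}{L(yt_2)}\right]\ge\E_y\left[\frac{G(t_2)}{L(yt_2)}\right].
\]
We apply this to the first term of \eqref{D}. Together with \eqref{ratio} it gives
\[
D(y)\ge(s-1)\,\E_y\left[t_2\,\frac{\big(\frac92+L(yt_2)\big)L'(y)-\big(\frac92+L(y)\big)L'(yt_2)}{L(yt_2)L'(y)}\right].
\]
The right side is positive by Lemma \ref{lemL}(b).

\medskip\noindent
\emph{Step 5: The case $y>4$.} Here we use that what the signal coordinates lack to reach one is carried by the noise coordinates. Let $\mu=\E_y[t_q]>0$. By Lemma \ref{lemL}(c), \eqref{balance} and $s\le T$,
\begin{align}
(s-1)\,\E_y\left[\frac{h(yt_2)}{h(y)}-t_2\right]&\le\frac{s-1}2\,\E_y[1-t_2]\notag\\
&=\frac{s-T+(q-s)\mu}2\le\frac{(q-s)\mu}2.\label{loss}
\end{align}

To bound the first term of \eqref{D} we need two facts about $t_q$. First, after symmetrisation in $t_2$ and $t_q$, the difference $\E_y[t_2-t_q]$ is a positive multiple of
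\[
\int_Q(t_2-t_q)\big(L(yt_2)-L(yt_q)\big)\prod_{j=3}^sL(yt_j)\,dt\ge0.
\]
So \eqref{balance} and \eqref{ratio} give $\mu\le(T-1)/(q-1)\le2/11$.

Second, the density defining $\E_y$ is log-concave on the convex set $Q$ by Lemma \ref{lemL}(a). Marginals of log-concave densities are log-concave \citep{prekopa1973}, so $t_q$ has a log-concave density. A non-negative random variable with such a density has an increasing hazard rate, and its second moment is then at most twice its squared mean \citep{barlow1963}. Thus $\E_y[t_q^2]\le2\mu^2$, and
\[
\E_y[t_q(1-t_q)]\ge\mu(1-2\mu)\ge\tfrac7{11}\mu.
\]
With Lemma \ref{lemL}(d) and \eqref{loss} we conclude that
\[
D(y)\ge(q-s)\mu\left(\frac{34}{43}\cdot\frac7{11}-\frac12\right)=\frac3{946}(q-s)\mu>0.
\]
This proves the claim, and with it the theorem. \qed

\subsection{Proof of Theorem \ref{thmbin}}

As $m$ runs from $0$ to $r-1$, the number $md$ runs equally often through each multiple of $b$ modulo $r$. Hence $e_\ell$, $v_\ell$ and $\bar\theta_\ell=r^{-1}\sum_{m=0}^{r-1}\theta_{\ell+md}$ are $b$-periodic in $\ell$. The periodogram of a $b$-periodic vector vanishes at $\om_j$ unless $d/b$ divides $j$. We call such an index $j\in\{1,\ldots,q\}$ active. There are $s=\lfloor(b-1)/2\rfloor\ge1$ active indices, and (i) is equivalent to $sk\le1$.

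Consider first a fixed alternative. The coordinates of $Z^n$ are independent and $\E Z^n_\ell=e_\ell+O(1/n)$, so the central limit theorem gives
\begin{align}\label{cltfix}
\sqrt{n/d}\,(Z^n-e)\tol(\sqrt{v_1}N_1,\ldots,\sqrt{v_d}N_d).
\end{align}
If $e\notin A$, then $g(Z^n)\to g(e)$ in probability. Moreover $g(e)\ge1/s$, with equality exactly if all active ordinates of $e$ coincide. Under \eqref{spike} we have $e_\ell=p+(cb/r)\one\{b\text{ divides }\ell\}$, whose active ordinates are equal and positive. So if $sk>1$, the rejection probability under \eqref{spike} tends to zero, and (ii) fails.

If $sk\le1$, then (ii) follows at once unless $g(e)=k=1/s$. In that case $s\ge2$, and we choose two active indices $j\ne j'$. Then
\begin{align*}
&\max_mI_{Z^n}(\om_m)-k\sum_{m=1}^qI_{Z^n}(\om_m)\\
&\qquad\ge k\,\big|I_{Z^n}(\om_j)-I_{Z^n}(\om_{j'})\big|-k\sum_{m\text{ not active}}I_{Z^n}(\om_m).
\end{align*}
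The last sum is $O_\P(1/n)$ by \eqref{cltfix}. The function $x\mapsto I_x(\om_j)-I_x(\om_{j'})$ vanishes at $e$. Its gradient there is the difference of the non-zero projections of $e$ onto two orthogonal planes, so it does not vanish. By the delta method, $\sqrt n(I_{Z^n}(\om_j)-I_{Z^n}(\om_{j'}))$ has a non-degenerate normal limit. The test therefore rejects with probability tending to one, and (i) is equivalent to (ii).

Under the local alternatives in (iii), the central limit theorem for triangular arrays gives
\begin{align}\label{cltloc}
\big(\sqrt n(Z_\ell^n-p)\big)_{\ell\le d}\tol\big(\bar\theta_\ell+\sqrt{dp(1-p)}\,N_\ell\big)_{\ell\le d}.
\end{align}
The statistic $g$ does not change under rescaling or under adding an element of $A$, such as a constant vector. The sets $A$ and $\{g=k\}$ have Lebesgue measure zero. Hence the rejection probability tends to $\be(\de)$ with
\[
\de_j=\frac{I_{\bar\theta}(\om_j)}{dp(1-p)},
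\]
and at most $s$ of these numbers are non-zero. So (i) implies (iii) by Theorem \ref{thmmain}(a). If (i) fails, take $\theta_\ell=c\,\one\{r\text{ divides }\ell\}$. The limit is then $\be_s(\la)$ with $\la$ a positive multiple of $c^2$. By Theorem \ref{thmmain}(b) it is smaller than $\al$ for large $c$. \qed

\subsection{Proof of the expansion \eqref{expansion}}\label{sec:exp}

Let $\de=0$, so that the $U_j$ are i.i.d.\ standard exponential, and put $\vp=\one\{U\notin K\}$ and $a=\Cov(\vp,U_1^2)$. The variable $\vp$ is a symmetric function of $U$ and is independent of $S(U)$. Expanding $\Cov(\vp,S(U))=\Cov(\vp,S(U)^2)=0$ gives
\begin{align}\label{covs}
\Cov(\vp,U_1)=0,\qquad\Cov(\vp,U_1U_2)=-\frac a{q-1}.
\end{align}
Since $\E[2U_1-U_1^2]=0$, we have $a=\E[(1-\vp)(2U_1-U_1^2)]$. Apply Lemma \ref{lemflux} to $V=(x_1^2\exp(-S(x)),0,\ldots,0)$ and move all integrals to $F_1$ by symmetry. As $x_1=kS(x)$ is the largest coordinate there,
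\begin{align*}
a&=\int_{F_1}\Big(x_1^2-k\sum_{j=1}^qx_j^2\Big)\exp(-S(x))\,d\sigma\\
&=k\int_{F_1}\sum_{j=1}^qx_j(x_1-x_j)\exp(-S(x))\,d\sigma>0.
\end{align*}
Finally,
\[
\be_s(\la)-\al=\exp(-s\la)\Cov\Big(\vp,\prod_{j\le s}L(\la U_j)\Big).
\]
By $L(y)=1+y+y^2/4+\ldots$ and \eqref{covs}, this equals
\[
a\la^2\left(\frac s4-\frac{s(s-1)}{2(q-1)}\right)+O(\la^3),
\]
which is \eqref{expansion}. \qed

\subsection{Proof of Theorem \ref{thmtwo}}

Here $d=2q+2$. As in the proof of Theorem \ref{thmbin}, $e$ and $v$ are $2$-periodic and \eqref{cltfix} holds. In particular $e\in A$, so $g(Z^n)=g(\sqrt{n/d}\,(Z^n-e))$. It follows that $\gamma(\rho,u)=\P_\rho(g(X)>u)$, where under $\P_\rho$ the $X_\ell$ are independent centred normal with variances $1+(-1)^\ell\rho$. We put
\[
\xi_j=d^{-1/2}\sum_{\ell=1}^dX_\ell\exp(-i\ell\om_j),\qquad U_j=|\xi_j|^2.
\]

For part (a), let $R=\sum_\ell X_\ell^2$ and $W=\sum_\ell(-1)^\ell X_\ell^2$. The density of $\P_\rho$ with respect to $\P_0$ is
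\[
(1-\rho^2)^{-d/4}\exp\left(\frac{\rho W-\rho^2R}{2(1-\rho^2)}\right)=1+\frac{\rho W}2+\rho^2\left(\frac d4-\frac R2+\frac{W^2}8\right)+\ldots
\]
The function $\gamma(\cdot,k)$ is smooth and may be differentiated under the expectation. It is also even, because a cyclic shift of $X$ changes the sign of $\rho$ but not the periodogram. Under $\P_0$ the variable $\vp=\one\{g(X)>k\}$ is independent of $R$, and $\E R=d$, $\E W^2=2d$. Therefore
\[
\gamma(\rho,k)=\al+\frac{\rho^2}8\Cov(\vp,W^2)+O(\rho^4),
\]
where the covariance is taken under $\P_0$. Fourier inversion gives
\[
W=\sum_{j=0}^{d-1}\xi_j\xi_{d/2-j}=2\xi_0\xi_{d/2}+2\operatorname{Re}\sum_{j=1}^q\xi_j\xi_{q+1-j}.
\]
Under $\P_0$ the variables $\xi_0,\ldots,\xi_{d/2}$ are independent. The first and the last are real standard normal, and the others are standard complex normal. Averaging over $\xi_0$, $\xi_{d/2}$ and the phases yields
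\[
\E[W^2\mid U_1,\ldots,U_q]=4+8\sum_{1\le j<(q+1)/2}U_jU_{q+1-j}+2U_{(q+1)/2}^2,
\]
where the last term is absent if $q$ is even. By \eqref{covs}, $\Cov(\vp,W^2)$ equals $-4qa/(q-1)$ for even $q$ and $-2a$ for odd $q$. Since $a>0$, this proves (a).

For part (b) we have $q=2m$, and we write $u=\tilde k_\al$. By \eqref{kbounds} and Lemma \ref{lemk}, $u\ge k\ge11/(2q+9)$. For $1\le j,l\le q$ one computes
\[
\E_\rho[\xi_j\bar\xi_l]=\one\{j=l\},\qquad\E_\rho[\xi_j\xi_l]=\rho\,\one\{j+l=q+1\}.
\]
So the pairs $(\xi_j,\bar\xi_{q+1-j})$, $j\le m$, are independent circular complex normal vectors with unit variances and correlation $\rho$. In particular, all events $\{U_j>uS(U)\}$ have the same probability.

Let $E,E'$ be independent standard exponentials. Diagonalising shows that each sum $U_j+U_{q+1-j}$ is distributed as $(1+\rho)E+(1-\rho)E'$. Likewise, $(1-u)U_1-uU_q$ is distributed as $\eta E-\eta'E'$, where $\eta,\eta'>0$ satisfy
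\[
\eta-\eta'=1-2u,\qquad\eta\eta'=(1-\rho^2)u(1-u).
\]
These equations give $(\eta+u)(1-u-\eta)=\rho^2u(1-u)$, and hence $(1-2u)_+<\eta<1-u$. Integrating out $E$ first, we obtain
\begin{align*}
\P_\rho(U_1>uS(U))&=\frac\eta{\eta+\eta'}\left(\frac{\eta^2}{(\eta+u)^2-\rho^2u^2}\right)^{m-1}\\
&=\frac\eta{2\eta-1+2u}\left(\frac{(1-u)\eta}{\eta+u}\right)^{m-1}=:\psi(\eta).
\end{align*}
Now
\[
\frac{\eta\,\psi'(\eta)}{\psi(\eta)}=\frac{(m-1)u}{\eta+u}-\frac{1-2u}{2\eta-1+2u}.
\]
This is positive if $u\ge1/2$, where for $m=1$ we use $u>1/q=1/2$. If $u<1/2$, then $u\ge11/(2q+9)$ forces $q\ge7$ and hence $mu\ge1$. In this case $(m-1)u\ge1-u$, and the expression is at least
\[
\frac{\eta-(1-2u)}{(\eta+u)(2\eta-1+2u)}>0.
\]
So $\psi$ is strictly increasing on $((1-2u)_+,1-u]$, and
\[
\gamma(\rho,u)\le q\,\psi(\eta)<q\,\psi(1-u)=q(1-u)^{q-1}=\al.
\]
This proves (b). \qed

\end{document}
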